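# Safe Exploitative Play Is Hypothesis Testing: A Rényi Law for the Opportunity–Risk Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent holds an untrusted belief about its opponent's type. It accepts a risk $\varepsilon$: no opponent may push its expected payoff more than $\varepsilon$ below the value of the game. We ask how much it can gain when the belief is correct. For stationary strategies the tradeoff is linear. We show that for general strategies it is a power law $\varepsilon^{\alpha+o(1)}$, and we determine $\alpha$ for every stationary belief in every finite discounted stochastic game, however imperfectly the opponent's actions are monitored. The law comes from an equivalence between exploiting a belief and testing it against the hypothesis that the opponent plays optimally. The exponent is set by a Rényi divergence between the two. In repeated matrix games we find the Pareto front up to an additive constant. In irreducible stochastic games we find it up to a relative error that vanishes with patience. In both cases, a risk exponentially small in the horizon buys a constant fraction of the best-response gain.

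## 1 Introduction

> "*Nothing ventured, nothing gained.*" — English proverb

The proverb does not say how much must be ventured. That question arises whenever an agent has a model of its opponent, as in poker, security games and type-based planning [1]. Minimax play guarantees the value of the game, but often earns nothing more from a weak opponent. In matching pennies, a fair coin earns zero even against a player who always chooses Heads. A best response to the model collects the difference. However, the model may be wrong, and a strong opponent may imitate it to set a trap.

Li, Handina, Ren and Wierman [22] formulated this as a tradeoff between *missed opportunity* and *risk*. They found a linear Pareto front for the hardest fair normal-form games. For stochastic Bayesian games with stationary strategies, they gave worst-case upper and lower bounds whose ratio grows with the horizon. They listed tighter bounds and time variation as open directions.

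These results do not identify the tradeoff of a given dynamic game. They also leave out a resource that time provides: the agent can raise its stakes as the belief proves itself, covering each bet with earlier winnings. We therefore ask:

*In a given game, how much opportunity does a given amount of risk buy?*

**Contributions.** Let $U(\pi,\sigma)$ be the discounted payoff of strategy $\pi$ against $\sigma$, minus the value of the game. Let $H=1/(1-\gamma)$ be the horizon and $\theta$ the belief. We study

$$G_\theta(\varepsilon)=\max\{U(\pi,\theta):\ \delta(\pi)\le\varepsilon\},\tag{1}$$

with the following two quantities.

*Risk:* $\delta(\pi)=-\inf_\sigma U(\pi,\sigma)$, where $\sigma$ ranges over all opponents, including adaptive ones.

*(Missed) opportunity:* $\beta_\theta(\varepsilon)=G_\theta(\infty)-G_\theta(\varepsilon)$.

This risk is the usual exploitability. Li et al. instead measure risk against the best response to the true type. Corollary 3.1 transfers our repeated-game results to their measure, with time-varying types.

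We prove three main results.

1. **Repeated games** (Theorems 3.1 and 3.2). If a best response to $\theta$ gains $\Delta_\theta>0$ per round, then
$$G_\theta(\varepsilon)=\big(\Delta_\theta H+O(1)\big)\,\varepsilon^{\alpha}$$
uniformly in $\gamma\ge1/2$ and $\varepsilon\le1$, for an explicit exponent $\alpha$. One strategy attains this for all types in a finite hypothesis set at once.

2. **All finite stochastic games** (Theorems 4.1 and 4.2). Unless the belief can be exploited at no risk, $G_\theta(\varepsilon)+\varepsilon$ equals, up to logarithmic factors, the power of the best level-$\varepsilon$ sequential test of the opponent's optimality. This holds for arbitrary history-dependent beliefs. For stationary beliefs it gives $G_\theta(\varepsilon)=\varepsilon^{\alpha+o(1)}$, where $\alpha$ is found by one convex program.

3. **Irreducible games** (Theorem 4.3). With observed actions, a patient agent captures the fraction $(1+O(\log H/H))\,\varepsilon^\alpha$ of the best-response gain, and no more.

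## 2 Related Work

**Safe Opponent Exploitation.** McCracken and Bowling [23] studied best responses under a risk constraint. Restricted Nash responses [15] trace the resulting front numerically in finite games; see [21, 24] for later methods. Ganzfried and Sandholm [10] characterized exactly safe strategies in repeated games. We take from them the notion of a gift and the idea of risking what has been won in expectation (Lemma 2). Müller et al. [26] combine constant risk with square-root regret under bandit feedback, and Handina et al. [13] study advice against no-regret learners. To our knowledge, the dependence of (1) on $\varepsilon$ had not been determined for general repeated or stochastic games.

**Prediction, Betting and Testing.** Matching pennies is binary prediction, where the link to gambling is well known [8, 27]. There, exponentially small loss is known to be compatible with small regret [16], and exact regret fronts are available [18]. Optimal compounding goes back to [6, 17], and power laws for reaching a goal under discounting appear in [7]. Rényi divergences govern testing exponents [9] and power-utility betting [4]. Bets against composite null hypotheses are developed in [12, 19], and adaptive nulls are treated in [5]. The one-round Hölder calculation below is standard in this literature. Our contribution is the two-way reduction between such tests and safe play in an arbitrary game, and the fronts that follow.

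**Stochastic Games.** We use Shapley's equation [28] and the semialgebraicity of the discounted value [2]. The operator behind our exponent is of risk-sensitive type [14], and we analyze it with a standard perturbation from nonlinear Perron–Frobenius theory [20]. Lemma 1 is a form of sensitivity analysis for matrix games [25].

## 3 Repeated Normal-Form Games with Untrusted Type Beliefs

Let $\mathsf P_Z$ denote the distributions on a finite set $Z$. Vector inequalities are coordinatewise, and logarithms are natural.

### 3.1 Problem Setting, Opportunity, and Risk

The agent has a payoff matrix $r\in[-1,1]^{\mathcal A\times\mathcal B}$ with minimax value $\nu$. The opponent's own payoffs play no role. Put $A=r-\nu$. The optimal mixed actions of the two players are

$$X=\{x\in\mathsf P_{\mathcal A}:x^\top A\ge0\},\qquad Y=\{y\in\mathsf P_{\mathcal B}:Ay\le0\}.$$

The game is repeated with observed actions and discount factor $\gamma\in[1/2,1)$, so that $U(\pi,\sigma)=\mathbb E\sum_{t\ge0}\gamma^tA(a_t,b_t)$.

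A type $\theta\in\mathsf P_{\mathcal B}$ plays independently in each round. Put $\Delta_\theta=\max_a(A\theta)_a$, so $G_\theta(\infty)=\Delta_\theta H$. The type is *exploitable* if $\Delta_\theta>0$, that is, if $\theta\notin Y$. The Rényi divergence of order $q>1$ is

$$D_q(\theta\|y)=\frac1{q-1}\log\sum_{b:\theta_b>0}\theta_b^{\,q}\,y_b^{\,1-q}.$$

**Definition 1.** An exploitable type $\theta$ *offers a gift* if $x^\top A\theta>0$ for some $x\in X$. In that case $\alpha_\theta=0$. Otherwise $\theta$ is *gift-free*, and $\alpha_\theta=1-1/q$, where $q>1$ solves

$$(q-1)\min_{y\in Y}D_q(\theta\|y)=\log(1/\gamma).\tag{2}$$

Fix $x^\circ$ and $y^\circ$ in the relative interiors of $X$ and $Y$. By strict complementarity [11], every $b$ has $y^\circ_b>0$ or $(x^{\circ\top}A)_b>0$. A gift-free type is therefore supported within the support of $y^\circ$, and

$$I_\theta:=\min_{y\in Y}\mathrm{KL}(\theta\|y)\in(0,\infty).$$

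The left side of (2) is continuous and strictly increasing, tends to $0$ as $q\downarrow1$, and is at least $(q-1)I_\theta$. So (2) has a unique solution, and $\alpha_\theta=O(1/H)$.

### 3.2 Motivating Example: Matching Pennies

Say that the agent *stakes* $z$ if it plays Heads with probability $(1+z)/2$. In expectation it then wins $z$ against Heads and loses $z$ against Tails. Suppose the belief is "always Heads." A constant stake $z\ge0$ gains $zH$ and risks $zH$. This is the linear front of [22].

**Impossibility.** Let $z_t$ be the expected stake after $t$ Heads, and define the bankroll $w_t=\gamma^{-t}(\varepsilon+\sum_{k<t}\gamma^kz_k)$. The opponent can play Tails in round $t$ and a fair coin afterwards, so risk $\varepsilon$ requires $z_t\le w_t$. Hence $w_{t+1}\le2w_t/\gamma$, and

$$z_t\le\min\{1,\varepsilon(2/\gamma)^t\}.$$

**Existence.** Stake exactly this amount until the first Tails, and nothing afterwards. The bankroll always covers the stake, so the risk is at most $\varepsilon$.

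**Pareto Optimality.** For $\varepsilon=(\gamma/2)^n$, summing the discounted stakes gives

$$G_\theta(\varepsilon)=(H+1)\,\varepsilon^\alpha-\varepsilon,\qquad\alpha=\frac{\log(1/\gamma)}{\log(2/\gamma)}.$$

With $\gamma=0.99$ and $n=10$, a risk below $0.001$ gains more than $91$ out of a possible $100$. A stationary strategy with the same risk gains less than $0.001$.

### 3.3 Opportunity–Risk Tradeoff for Repeated Games

The same law holds in every matrix game.

**Theorem 3.1 (Repeated-Game Existence).** *For every game and every finite set $\Theta$ of exploitable types there is a constant $C$ with the following property. For all $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1]$, some strategy $\pi$ has $\delta(\pi)\le\varepsilon$ and*

$$U(\pi,\theta)\ge(\Delta_\theta H-C)\,\varepsilon^{\alpha_\theta}\qquad\text{for every }\theta\in\Theta.$$

The strategy divides $\varepsilon$ into one account per gift-free type. When the opponent plays $b$, the account of $\theta$ is multiplied by $(\theta_b/y_b)^q$, where $q$ and $y$ come from (2). A small perturbation of minimax play pays for this update against every opponent. Once the total reaches a constant, the agent moves to a best response. The proof is in Appendix B.

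**Theorem 3.2 (Repeated-Game Impossibility).** *Let $\theta$ be exploitable, $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1]$. Every strategy with $\delta(\pi)\le\varepsilon$ satisfies*

$$U(\pi,\theta)\le(\Delta_\theta H+6)\,\varepsilon^{\alpha_\theta}.$$

Thus trusting one type in $\Theta$ over the others improves the gain by at most a constant. To compare with [22], let the true type vary arbitrarily over time. Their risk then becomes

$$\delta_{\rm gap}(\pi)=\sup_{y_0,y_1,\ldots\in\mathsf P_{\mathcal B}}\ \sum_t\gamma^t\Big(\max_a(ry_t)_a-\mathbb E\,r(a_t,b_t)\Big).$$

**Corollary 3.1 (Repeated-Game Pareto Front).**

*(a) For exploitable $\theta$, uniformly in $\gamma$ and $\varepsilon\in(0,1]$,*
$$\beta_\theta(\varepsilon)=\Delta_\theta H(1-\varepsilon^{\alpha_\theta})+O(1).$$
*If $\theta$ is gift-free, then $\alpha_\theta=1/(HI_\theta)+O(H^{-2})$. In particular, risk $e^{-cH}$ captures the fraction $e^{-c/I_\theta}+o(1)$ of the best-response gain.*

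*(b) Let $r'(a,b)=1+r(a,b)-\max_{a'}r(a',b)$, and write its value as $1-\rho$. The least missed opportunity subject to $\delta_{\rm gap}(\pi)\le\rho H+\varepsilon$ equals $\beta_\theta(\varepsilon)$ in the game $r'$.*

Theorem 3.2 and the corollary are proved in Appendix C.

## 4 Stochastic Bayesian Games with Untrusted Type Beliefs

With a state, a bet also changes the future of the game, possibly irreversibly. The agent may also be unable to see whether the bet was won.

### 4.1 Preliminaries

Let $\mathcal S$ and $\mathcal O$ be finite sets of states and outcomes, and let $\gamma\in(0,1)$. In state $s$, actions $(a,b)$ give the agent reward $r(s,a,b)\in[-1,1]$ and produce an outcome $o\sim p(\cdot\mid s,a,b)$. The outcome determines the next state $s_o$, but need not reveal $b$ or the reward. Write $p_y(o\mid s,a)=\sum_by_b\,p(o\mid s,a,b)$.

A history is a sequence $\omega_t=(s_0,a_0,o_0,\dots,a_{t-1},o_{t-1})$. Both players' strategies map histories to mixed actions. So the opponent knows all that the agent has done and seen. Private mixtures of strategies are again strategies, by Kuhn's theorem.

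Let $V(s)$ be the discounted value, and define

$$A_s(a,b)=r(s,a,b)+\gamma\sum_op(o\mid s,a,b)V(s_o)-V(s).$$

Each matrix $A_s$ has value zero [28]. Define $X(s),Y(s),x^\circ(s),y^\circ(s)$ from $A_s$ as before. By telescoping,

$$U(\pi,\sigma)=\mathbb E\sum_t\gamma^tA_{s_t}(a_t,b_t).$$

The maximum in (1) is attained by compactness. The function $G_\theta$ is concave and nondecreasing, with values in $[0,2H]$.

Call a strategy *minimax* if it always plays in $X(s_t)$. Each of its rounds contributes a nonnegative amount to $U$ against every opponent.

### 4.2 Type Beliefs and Tests

A belief $\theta$ is any strategy of the opponent. This includes priors over types and types with hidden memory, which are represented by the conditional law of the next action given the history.

A history is *reachable* if it has positive probability under $\theta$ and some minimax strategy. The belief *offers a gift* if $x^\top A_s\theta(\omega)>0$ for some reachable $\omega$ ending in $s$ and some $x\in X(s)$. A gift implies $G_\theta(0)>0$. Otherwise the belief is *gift-free*.

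**Definition 2.** A *test* of level $\varepsilon$ is a minimax strategy $x$ together with a nonnegative process $w_t=w(\omega_t)$ such that $w_0\le\varepsilon$ and, at every history,

$$\gamma\,\mathbb E_{x,y}[w_{t+1}\mid\omega_t]\le w_t\qquad\text{for all }y\in Y(s_t).\tag{3}$$

The *optimal power* is

$$\mathrm{Pow}_\theta(\varepsilon)=\sup\ \mathbb E_{x,\theta}\big[\gamma^\tau\min\{1,w_\tau\}\big],$$

taken over tests of level $\varepsilon$ and stopping times $\tau$. Terms with $\tau=\infty$ count as zero.

To interpret this, reject the hypothesis "the opponent plays optimally" at time $\tau$ with probability $\min\{1,w_\tau\}$. By (3), the discounted probability of a false rejection is at most $\varepsilon$.

**Theorem 4.1 (Exploitation Is Testing).** *For every game and $\gamma$ there is $K\ge1$ such that, for every gift-free belief $\theta$ and every $\varepsilon\in(0,1]$,*

$$\frac{\mathrm{Pow}_\theta(\varepsilon)}{2KT}\ \le\ G_\theta(\varepsilon)+\varepsilon\ \le\ 6HKT\,\mathrm{Pow}_\theta(\varepsilon),\qquad T=\lceil H\log(2/\varepsilon)\rceil.$$

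For the lower bound, the agent leaves minimax play in only one secretly chosen round. Its bet then cannot disturb the observations that precede it. For the upper bound, we turn the continuation risks of an arbitrary strategy into a test. See Appendix D.

### 4.3 Opportunity–Risk Tradeoff for Stochastic Bayesian Games

Now let $\theta$ be stationary, and write $p_\theta(o\mid s,a)$ for $p_{\theta(s)}(o\mid s,a)$. Let $R$ be the set of states at which reachable histories end.

**Definition 3.** For gift-free $\theta$, call $q>1$ *admissible* if there are $y(s)\in Y(s)$ and $h(s)>0$ such that

$$\gamma\sum_{a,o}x_a\,p_\theta(o\mid s,a)^q\,p_{y(s)}(o\mid s,a)^{1-q}\,h(s_o)\le h(s)\qquad\text{for all }s\in R,\ x\in X(s).\tag{4}$$

Terms with $x_ap_\theta=0$ are omitted, and a remaining term with $p_{y(s)}=0$ is infinite. Let $q^*$ be the supremum of the admissible $q$, and put $\alpha_\theta=1-1/q^*$. If $\theta$ offers a gift, put $\alpha_\theta=0$.

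In the gift-free case, the choice $h=1$, $y=y^\circ$ shows that $\alpha_\theta>0$. For repeated games, Definition 3 reduces to Definition 1.

To compute the exponent, substitute $\lambda=1/(q-1)$ and $h=e^{v/\lambda}$. Then (4) reads

$$\lambda\log\sum_{a,o}x_ap_\theta\exp\!\Big(\frac{\log(p_\theta/p_{y(s)})+v(s_o)-v(s)}{\lambda}\Big)\le\lambda\log\frac1\gamma .$$

This constraint is jointly convex in $(\lambda,y,v)$, and it suffices to impose it at the vertices of $X(s)$. So $\alpha_\theta=1/(1+\lambda^*)$, where $\lambda^*$ is the infimum of $\lambda$ in a finite convex program.

**Theorem 4.2 (Rényi Law).** *Fix any finite stochastic game and any $\gamma\in(0,1)$.*

*(a) For every stationary belief with $G_\theta(\infty)>0$,*
$$\lim_{\varepsilon\downarrow0}\frac{\log G_\theta(\varepsilon)}{\log\varepsilon}=\alpha_\theta .$$

*(b) There are strategies $\pi_\varepsilon$, which use no belief, such that $\delta(\pi_\varepsilon)\le\varepsilon$ and $U(\pi_\varepsilon,\theta)\ge\varepsilon^{\alpha_\theta+o(1)}$ for every stationary $\theta$ with $\alpha_\theta<1$.*

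*(c) If $\theta$ is stationary and gift-free, there is $C$ such that $U(\pi,\theta)\le C\,\delta(\pi)$ for every stationary $\pi$.*

Thus, when $0<\alpha_\theta<1$, stationary play loses a power of $\varepsilon$, while having no belief at all leaves the exponent unchanged. The proof is in Appendix E.

Call a game *irreducible* if every pair of pure stationary strategies induces an irreducible Markov chain. In such games the exponent also describes the front away from $\varepsilon=0$, with leading constant one.

**Theorem 4.3 (Patient Pareto Front).** *Consider an irreducible game whose outcome is the pair (opponent's action, next state). Let $\theta$ be stationary with $G_\theta(\infty)=\Omega(H)$. As $\gamma\to1$, uniformly for $e^{-H^2}\le\varepsilon\le1$,*

$$G_\theta(\varepsilon)=\Big(1+O\Big(\frac{\log H}{H}\Big)\Big)\,G_\theta(\infty)\,\varepsilon^{\alpha_\theta}.$$

*Here $\alpha_\theta$ is the exponent at discount factor $\gamma$, and $\alpha_\theta=O(1/H)$.*

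Optimal strategies are not assumed to be unique. The proof is in Appendix F.

## 5 Case Studies

**Security Game.** Consider a one-season version of the poaching game in [22]. There are at least two targets, with values $v_b\in(0,1]$. If target $b$ is attacked, the defender receives $v_b$ when she guards it and $-v_b$ otherwise. Suppose she has a completely mixed optimal strategy. Then the attacker's unique optimal strategy is $y_b\propto1/v_b$, so no belief can be exploited without risk. For the belief "always attacks target 1," equation (2) gives

$$\alpha_\theta=\frac{\log(1/\gamma)}{\log(1/\gamma)+\log\sum_b(v_1/v_b)}.$$

**Irreversible Matching Pennies.** Suppose the first round fixes the payoff forever. In the absorbing states every action is optimal, so (4) holds there with $y=\theta$. Taking $h(s_0)$ large makes every $q$ admissible. Hence $\alpha_\theta=1$: there is no time to compound, and the exponent is that of the linear tradeoff.

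**The Big Match** [3]. The agent picks a sign $a=\pm1$, and the opponent continues or stops. Continuing pays the agent $c_1a$. Stopping pays it $-c_2a$ in this and all later rounds. Here $c_1,c_2\in(0,1]$. The value is zero, and the optimal opponent stops with probability $c_1/(c_1+c_2H)$. For the belief "never stops," condition (4) gives

$$q^*-1=\frac{\log(1/\gamma)}{\log\big(1+c_1/(c_2H)\big)},\qquad\text{so}\qquad\lim_{\gamma\to1}\alpha_\theta=\frac{c_2}{c_1+c_2}.$$

With irreversible moves, every exponent in $(0,1)$ can therefore persist as the agent becomes patient.

## 6 Concluding Remarks

A risk budget behaves like the significance level of a test. Against a belief that offers no gift, the agent can enlarge it only as fast as it gathers evidence that the opponent is not playing optimally. Balancing this rate against discounting gives the exponent of the opportunity–risk tradeoff.

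**Limitations and Future Directions.** Our opponent sees the agent's past observations. If some stay private, as folded cards do in poker, the strategies remain safe but the impossibility bounds need not hold. The transfer to the risk measure of [22] is proved only for repeated games. When there is a gift, we do not determine the marginal gain $G_\theta(\varepsilon)-G_\theta(0)$ at fixed $\gamma$. Finally, Theorem 4.2 is for fixed $\gamma$, and we have no version uniform in $\gamma$ for games with irreversible moves.

## A Preliminary Lemmas

We use the model of Section 4. A repeated game is its one-state case.

**Lemma 1.** *There is $K\ge1$ such that the following hold at every state $s$.*

*(i) If $x^\top A_s\ge-w$, then $x=(1-\kappa)\bar x+\kappa x'$ with $\bar x\in X(s)$, $x'\in\mathsf P_{\mathcal A}$ and $0\le\kappa\le\min\{1,Kw\}$.*

*(ii) If $\|u\|_\infty\le1/K$ and $\langle u,y\rangle\le0$ for all $y\in Y(s)$, then $x^\top A_s\ge u^\top$ for some $x\in\mathsf P_{\mathcal A}$.*

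*Proof.* For (i), we may assume $w\le\|A_s\|_{\max}$. Consider the polytope of pairs $(x,\ell)$ with $x\in\mathsf P_{\mathcal A}$, $x^\top A_s\ge-\ell$ and $0\le\ell\le\|A_s\|_{\max}$. Choose $K$ so that every vertex has $\ell=0$ or $\ell\ge1/K$. Write $(x,w)$ as a convex combination of vertices. Those with $\ell=0$ have their first component in $X(s)$, and the others have total weight at most $Kw$.

For (ii), enlarge $K$ so that the symmetric statement holds for the opponent. Every $y\in\mathsf P_{\mathcal B}$ is then $(1-\kappa)\bar y+\kappa y'$ with $\bar y\in Y(s)$ and $\kappa\le K\max_a(A_sy)_a$. Hence
$$\langle u,y\rangle\le\kappa/K\le\max_a(A_sy)_a.$$
Apply the minimax theorem to $x^\top A_sy-\langle u,y\rangle$. ∎

**Lemma 2.** *Suppose $w_t=w(\omega_t)\ge0$ and, before a stopping time $\tau$, the agent's mixed actions $x_t$ satisfy*

$$\gamma\,\mathbb E[w_{t+1}\mid\omega_t,b_t=b]\le w_t+(x_t^\top A_{s_t})_b\qquad\text{for all }b.\tag{5}$$

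*Then the rounds before $\tau$ contribute at least $\mathbb E[\gamma^\tau w_\tau]-w_0$ to $U$ against every opponent. If the continuation at $\tau$ has risk at most $w_\tau$, the whole strategy has risk at most $w_0$.*

*Proof.* Multiply (5) by $\gamma^t$, sum over $t<\tau\wedge N$, and take expectations. Drop the nonnegative terminal term on $\{\tau>N\}$ and let $N\to\infty$. The continuation contributes at least $-\mathbb E[\gamma^\tau w_\tau]$. ∎

**Lemma 3.** *Let $0<\Delta\le D$, $c=\Delta/(2D^2)$ and $\varphi(w)=\log w+cw$. For $w>0$ and a random variable $\xi$ with $|\xi|\le D$, put $w'=w+\min\{1,cw\}\,\xi$. Then $w'>0$ and $|\varphi(w')-\varphi(w)|\le2$. If $\mathbb E\xi\ge\Delta$, then $\mathbb E\varphi(w')\ge\varphi(w)+c\Delta/2$.*

*Proof.* Put $f=\min\{1,cw\}/w\le c$. Then $|f\xi|\le cD\le1/2$, which gives the first two claims. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\mathbb E\varphi(w')-\varphi(w)\ge f\Delta/2+c\min\{1,cw\}\Delta.$$

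Either $f=c$ or $\min\{1,cw\}=1$. ∎

## B Proof of Theorem 3.1

**Phase one.** For each gift-free $\theta\in\Theta$, take $q$ and the minimizer $y$ from (2). Put $m^\theta_b=(\theta_b/y_b)^q$, with $m^\theta_b=0$ if $\theta_b=0$. First-order optimality of $y$, together with (2), gives

$$\gamma\langle m^\theta,y'\rangle\le\gamma\langle m^\theta,y\rangle=1\quad\text{for all }y'\in Y,\qquad\gamma\sum_b\theta_b(m^\theta_b)^{\alpha_\theta}=1.\tag{6}$$

Taking $y'=y^\circ$ bounds every $m_b^\theta$ by some $M\ge1$ independent of $\gamma$. Choose $\bar w\in(0,1/(2KM)]$ no larger than half of any positive entry of $x^{\circ\top}A$.

Give each gift-free type an account $w^\theta_0=\varepsilon/|\Theta|$, updated by $w^\theta_{t+1}=w^\theta_tm^\theta_{b_t}$. A further account starts at zero and receives $(x^{\circ\top}A)_{b_t}/(2\gamma)$ in each round. Let $w_t$ be the total and $\tau$ the first time that $w_t\ge\bar w$. The further account is empty before $\tau$.

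Before $\tau$, put $u_b=\sum_\theta w_t^\theta(\gamma m_b^\theta-1)$. By (6) and Lemma 1(ii), some $x^+$ satisfies $x^{+\top}A\ge2u^\top$. The agent plays $(x^++x^\circ)/2$, which satisfies (5).

Under a gift-free $\theta$, the process $\gamma^t(w_t^\theta)^{\alpha_\theta}$ is a martingale by (6). Also $w^\theta_{t\wedge\tau}\le\max\{\varepsilon,M\bar w\}\le1$. Optional stopping and $\alpha_\theta=O(1/H)$ give

$$\mathbb E\gamma^\tau\ge(\varepsilon/|\Theta|)^{\alpha_\theta}\ge(1-O(1/H))\,\varepsilon^{\alpha_\theta}.$$

If $\theta$ offers a gift, then $x^{\circ\top}A\theta>0$, so $\mathbb E\tau=O(1)$. Hence $\mathbb E\gamma^\tau\ge1-O(1/H)$, which is the same final bound with $\alpha_\theta=0$.

**Phase two.** Restart with bankroll $\bar w$. Take $c$ from Lemma 3 with $D=2$ and $\Delta=\min_{\theta\in\Theta}\Delta_\theta$. Let $\hat a_t$ be a best response to the opponent's empirical distribution in this phase. Play $\hat a_t$ with probability $\kappa_t=\min\{1,cw_t\}$, and $x^\circ$ otherwise. Update $w_{t+1}=w_t+\kappa_tA(\hat a_t,b_t)$. Condition (5) holds, so this phase has risk at most $\bar w$. By Lemma 2, $\delta(\pi)\le\varepsilon$.

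Under $\theta$, Hoeffding's inequality shows that $\hat a_t$ fails to be a best response to $\theta$ with probability exponentially small in $t$. Let $N_t$ count the failures before $t$. For any fixed $\eta>0$, the probability that $N_t>\eta t$ is then exponentially small. By Lemma 3,

$$\varphi(w_t)\ge\varphi(\bar w)+(t-N_t)c\Delta/2-2N_t+Z_t,$$

where $Z_t$ is a martingale with increments bounded by $4$. Azuma's inequality gives $\sum_t\Pr(\kappa_t<1)<\infty$. None of this depends on $\gamma$. So the agent plays a best response in all but a bounded expected number of rounds, and the phase gains some $g\ge\Delta_\theta H-O(1)$.

By Lemma 2,
$$U(\pi,\theta)\ge(\bar w+g)\,\mathbb E\gamma^\tau-\varepsilon.$$
Since $0\le\bar w+g=O(H)$ and $\varepsilon\le\varepsilon^{\alpha_\theta}$, the theorem follows. ∎

## C Proofs of Theorem 3.2 and Corollary 3.1

Given $\pi$, let $x_t$ be its expected action in round $t$ against the fixed sequence $b_0,\dots,b_{t-1}$. The strategy $\bar\pi$ that plays $x_t$ has the same payoff as $\pi$ against every sequence, and hence against $\theta$. Its worst opponent is a fixed sequence, so $\delta(\bar\pi)\le\delta(\pi)$. We may therefore assume $\pi=\bar\pi$.

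*Proof of Theorem 3.2.* With a gift the bound is trivial. Otherwise put $\alpha=\alpha_\theta$ and

$$w_t=\gamma^{-t}\Big(\varepsilon+\sum_{k<t}\gamma^k(x_k^\top A)_{b_k}\Big).$$

The opponent can make all later terms nonpositive, so $w_t\ge0$. Let $w'_b$ be the value of $w_{t+1}$ when $b_t=b$. For the minimizer $y$ in (2), $\gamma\langle w',y\rangle\le w_t$. Hölder's inequality gives

$$\gamma\sum_b\theta_b(w_b')^\alpha\le\big(\gamma\langle w',y\rangle\big)^\alpha\Big(\gamma\sum_b\theta_b^qy_b^{1-q}\Big)^{1/q}\le w_t^\alpha .$$

Thus $\gamma^tw_t^\alpha$ is a supermartingale under $\theta$. The first time $\tau$ with $w_\tau\ge1$ therefore satisfies $\mathbb E\gamma^\tau\le\varepsilon^\alpha$. Moreover $w_{\tau\wedge N}\le3/\gamma\le6$, so

$$U(\pi,\theta)\le\mathbb E\big[\gamma^{\tau\wedge N}(w_{\tau\wedge N}+\Delta_\theta H)\big]\le(\Delta_\theta H+6)\,\mathbb E\gamma^{\tau\wedge N}.$$

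Let $N\to\infty$. ∎

*Proof of Corollary 3.1.* The formula for $\beta_\theta$ follows from the two theorems. The left side of (2) is at least $(q-1)I_\theta$. Evaluating it at a minimizer of the KL divergence shows that it is at most $(q-1)I_\theta+O((q-1)^2)$. This gives the expansion of $\alpha_\theta$.

For (b), convexity of $y\mapsto\max_a(ry)_a$ shows that pure sequences suffice in $\delta_{\rm gap}$. Against such a sequence the gap is $\rho H-U'$, where primes refer to the game $r'$. So $\delta_{\rm gap}(\pi)=\rho H+\delta'(\bar\pi)$. Adding constants to columns does not change the missed opportunity against $\theta$. ∎

## D Proof of Theorem 4.1

We drop the subscript $\theta$. Let $G_\omega$ be the function (1) for the continuation game after history $\omega$. Put $\overline G=\sup_\omega G_\omega(\infty)\le2H$ and $\underline G(\eta)=\inf_\omega G_\omega(\eta)\ge0$.

**Lemma 4.** *Let $\theta$ be gift-free, $T\ge1$ an integer, and $0<\eta\le1/(KT)$. Then*

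$$G(\varepsilon)\le\overline G\,\big[(1+KT\eta)\,\mathrm{Pow}(\varepsilon/\eta)+\gamma^T\big],\tag{7}$$

$$G(\varepsilon)\ge\big[\eta+(1-KT\eta)\,\underline G(\eta)\big]\big[\mathrm{Pow}(\varepsilon/\eta)-\gamma^T\big]-\varepsilon.\tag{8}$$

*Proof of (7).* Let $\delta(\pi)\le\varepsilon$. At history $\omega_t$, let $x_t$ be the mixed action of $\pi$ and $d_t\ge0$ the risk of its continuation. The opponent can play any $b$ and then a worst continuation, so

$$\gamma\,\mathbb E_{x_t,b}[d_{t+1}\mid\omega_t]\le d_t+(x_t^\top A_{s_t})_b .$$

In particular $x_t^\top A_{s_t}\ge-d_t$. Lemma 1(i) gives $x_t=(1-\kappa_t)\bar x_t+\kappa_tx_t'$ with $\bar x_t\in X(s_t)$ and $\kappa_t\le Kd_t$. Put $z_t=\prod_{k<t}(1-\kappa_k)$ and $w_t=z_td_t$. For $y\in Y(s_t)$,

$$\gamma\,\mathbb E_{\bar x_t,y}[w_{t+1}\mid\omega_t]\le z_t\,\gamma\,\mathbb E_{x_t,y}[d_{t+1}\mid\omega_t]\le w_t.$$

So $(\bar x,w)$ is a test of level $\varepsilon$.

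Let $g_t$ be the gain of the continuation of $\pi$ against $\theta$, and split it according to the decomposition of $x_t$. The part starting with $x'_t$ gains at most $\overline G$. At reachable histories, the part starting with $\bar x_t$ gains nothing in its first round, because $\theta$ is gift-free. Hence

$$z_tg_t\le\gamma\,\mathbb E_{\bar x,\theta}[z_{t+1}g_{t+1}\mid\omega_t]+K\overline G\,w_t.\tag{9}$$

Let $\tau$ be the first time that $w_t\ge\eta$, or $T$ if that comes earlier. Iterating (9) gives

$$U(\pi,\theta)\le K\overline G\sum_{t<T}\mathbb E_{\bar x,\theta}[\gamma^tw_t\mathbf 1_{t<\tau}]+\overline G\,\mathbb E_{\bar x,\theta}\gamma^\tau .$$

Since $(\bar x,w/\eta)$ is a test of level $\varepsilon/\eta$, each summand is at most $\eta\,\mathrm{Pow}(\varepsilon/\eta)$. Likewise $\mathbb E\gamma^\tau\le\mathrm{Pow}(\varepsilon/\eta)+\gamma^T$. This proves (7).

*Proof of (8).* Take a test $(x,w)$ of level $\varepsilon/\eta$ and a stopping time $\tau$. Replacing $w$ by $\min\{1,w\}$ preserves (3). Replacing $\tau$ by $\tau\wedge T$ loses at most $\gamma^T$ in power. So assume $w\le1$ and $\tau\le T$.

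At each history, the vector $u_b=\gamma\mathbb E_{x,b}[w_{t+1}\mid\omega_t]-w_t$ has $\|u\|_\infty\le1$ and satisfies $\langle u,y\rangle\le0$ on $Y(s_t)$. Lemma 1(ii) gives $x_t^+$ with $x_t^{+\top}A_{s_t}\ge u^\top/K$.

Define $\pi^{\rm bet}$ as follows. Privately draw $t$ uniformly from $\{0,\dots,T-1\}$. Follow $x$ in every round, except that in round $t$ play $x_t^+$ if $t<\tau$. All other rounds contribute nonnegatively, and the law of $(\omega_t,b_t)$ is the same as under $x$. Averaging over $t$ and telescoping gives, for every $\sigma$,

$$U(\pi^{\rm bet},\sigma)\ge\frac{\mathbb E_{x,\sigma}[\gamma^\tau w_\tau]-w_0}{KT}.\tag{10}$$

Define $\pi^{\rm wait}$ to follow $x$ until $\tau$ and then play the best continuation against $\theta$ with risk at most $\eta w_\tau$. Against any $\sigma$ it gains at least $-\eta\,\mathbb E_{x,\sigma}[\gamma^\tau w_\tau]$. Against $\theta$ it gains at least $\underline G(\eta)\,\mathbb E_{x,\theta}[\gamma^\tau w_\tau]$, by concavity of $G_\omega$.

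Play $\pi^{\rm bet}$ with probability $KT\eta$, and $\pi^{\rm wait}$ otherwise. This mixture has risk at most $\eta w_0\le\varepsilon$. Its gain against $\theta$ is at least
$$\big[\eta+(1-KT\eta)\underline G(\eta)\big]\,\mathbb E_{x,\theta}[\gamma^\tau w_\tau]-\varepsilon.$$
Taking the supremum over tests gives (8). ∎

To prove the theorem, take $\eta=1/(KT)$ and $T$ as in its statement. Stopping at once shows that $\mathrm{Pow}(\varepsilon)\ge\varepsilon\ge2\gamma^T$. Rescaling tests shows that
$$\mathrm{Pow}(\varepsilon)\le\mathrm{Pow}(KT\varepsilon)\le KT\,\mathrm{Pow}(\varepsilon).$$
Now (8) gives the lower bound. Inequality (7) gives $G(\varepsilon)+\varepsilon\le(4HKT+H+1)\,\mathrm{Pow}(\varepsilon)$, which implies the upper bound. ∎

## E Proof of Theorem 4.2

A *betting rule* consists of mixed actions $x(s)\in X(s)$ and multipliers $m(s,a,o)\ge0$ such that

$$\gamma\sum_{a,o}x_a(s)\,p_y(o\mid s,a)\,m(s,a,o)\le1\qquad\text{for all }s\text{ and all }y\in Y(s).\tag{11}$$

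It defines a test by $w_{t+1}=w_t\,m(s_t,a_t,o_t)$.

Let $\theta$ be stationary and gift-free, and fix $q>1$. For $h\in\mathbb R_+^R$, let $F_s(x,y,h)$ be the sum in (4), without the factor $\gamma$ and omitting terms with $x_ap_\theta h(s_o)=0$. Define

$$\Phi h(s)=\max_{x\in X(s)}\ \min_{y\in Y(s)}F_s(x,y,h).$$

**Lemma 5.** *Put $\alpha=1-1/q$.*

*(i) If (4) holds, then $\mathrm{Pow}(\varepsilon)\le(\max h/\min h)^{1/q}\,\varepsilon^\alpha$ for all $\varepsilon>0$.*

*(ii) If $q$ is not admissible, there is a nonzero $h\ge0$ with $\gamma\Phi h\ge h$. There is also a betting rule with the following property. Started at $s\in R$ with $w_0=\varepsilon\le1$, it first reaches $w_t\ge1$ at a time $\tau$ satisfying*

$$\mathbb E_{x,\theta}\gamma^\tau\ge\big(h(s)/\max h\big)^{1/q}(\varepsilon/M)^\alpha,\qquad M=\max\{1,\max m\}.$$

*Proof.* For (i), take any test and any reachable history ending in $s$. By Hölder's inequality, (3) and (4),

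$$\gamma\sum_{a,o}x_ap_\theta\,h(s_o)^{1/q}w_{t+1}^\alpha\le\Big(\gamma\sum_{a,o}x_ap_{y(s)}w_{t+1}\Big)^\alpha\big(\gamma F_s(x,y(s),h)\big)^{1/q}\le h(s)^{1/q}w_t^\alpha .$$

So $Z_t=\gamma^th(s_t)^{1/q}w_t^\alpha$ is a nonnegative supermartingale under $\theta$. Apply optional stopping and $\min\{1,w\}\le w^\alpha$.

For (ii), we first check that $\Phi$ is continuous. By strict complementarity, $F_s$ is finite for $y$ in the relative interior of $Y(s)$. Mixing with $y^\circ(s)$ shows that the minimum over $Y(s)$ equals the infimum over that interior. View this minimum as a function of the weights $x_ah(s_o)\ge0$. It is an infimum of linear functions, so it is upper semicontinuous. It is monotone and positively homogeneous, so it is also lower semicontinuous. Maximizing over the compact set $X(s)$ preserves continuity.

The function $F_s$ is linear in $x$ and convex in $y$. By the minimax theorem, $\Phi h(s)=\inf_y\max_xF_s(x,y,h)$, with $y$ in the relative interior of $Y(s)$.

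For $\eta>0$, apply Brouwer's theorem to $h\mapsto(\Phi h+\eta\mathbf 1)/\|\Phi h+\eta\mathbf 1\|_1$ on $\mathsf P_R$. This gives $h_\eta>0$ and $\rho_\eta>0$ with $\Phi h_\eta+\eta\mathbf 1=\rho_\eta h_\eta$. If $\gamma\rho_\eta\le1$, then $\gamma\Phi h_\eta<h_\eta$ in every coordinate, and $q$ would be admissible. Hence $\gamma(\Phi h_\eta+\eta\mathbf 1)\ge h_\eta$. Any limit point $h\in\mathsf P_R$ as $\eta\downarrow0$ satisfies $\gamma\Phi h\ge h$.

Let $x(s)$ attain the maximum in $\Phi h(s)$, and let $y$ minimize $F_s(x(s),\cdot,h)$. On the terms that appear in this sum, put

$$m(s,a,o)=\Big(\frac{p_\theta(o\mid s,a)}{p_y(o\mid s,a)}\Big)^q\frac{h(s_o)}{\gamma\,\Phi h(s)}.\tag{12}$$

Put $m=0$ elsewhere, including at states outside $R$. First-order optimality of $y$ is exactly (11). Substitution gives

$$\gamma\sum_{a,o}x_a(s)\,p_\theta\,h(s_o)^{1/q}m^\alpha=(\gamma\Phi h(s))^{1/q}\ge h(s)^{1/q}.$$

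So $Z_t$ is a submartingale. Since $w_{t\wedge\tau}\le M$,
$$h(s)^{1/q}\varepsilon^\alpha\le(\max h)^{1/q}M^\alpha\,\mathbb E\gamma^{t\wedge\tau}.$$
Let $t\to\infty$. ∎

**Part (a).** With a gift, $0<G(0)\le G(\varepsilon)\le2H$, so the limit is zero. Suppose $\theta$ is gift-free. Apply Lemma 5(i) to admissible $q$ tending to $q^*$. With Theorem 4.1, this gives $G(\varepsilon)\le\varepsilon^{\alpha_\theta-o(1)}$.

If $\alpha_\theta=1$, play a best response with probability $\varepsilon/(2H)$ and a minimax strategy otherwise. This shows $G(\varepsilon)\ge\varepsilon\,G(\infty)/(2H)$.

If $\alpha_\theta<1$, take $q>q^*$ and use Lemma 5(ii). Under $x^\circ$ and $\theta$, a state with $h>0$ is reached with positive probability after some $j<|\mathcal S|$ rounds. Play $x^\circ$ and keep $w=\varepsilon$ for these $j$ rounds, then follow the betting rule. This test reaches $w_\tau\ge1$ with

$$\mathbb E\gamma^\tau\ge c\,\varepsilon^{1-1/q},\tag{13}$$

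where $c>0$ does not depend on $\varepsilon$. Apply Theorem 4.1 and let $q\downarrow q^*$.

**Part (b).** The set of betting rules does not depend on $\theta$. Fix a dense sequence $(x^i,m^i)_{i\ge1}$ in it, and let $T=\lceil H\log(2/\varepsilon)\rceil$.

With probability $1/2$, the strategy $\pi_\varepsilon$ plays $x^\circ$ forever. Otherwise it draws $i$ with probability $2^{-i}$, and draws $j<|\mathcal S|$ and $t\le T$ uniformly. It forms the test of part (a) from $j$ and rule $i$, caps $w$ at $1$, stops at time $t$, and plays the corresponding $\pi^{\rm bet}$. By (10), every component has risk at most $\varepsilon$.

If $\theta$ offers a gift, then $x^\circ$ gains a positive constant, and the claim follows. Otherwise fix $q>q^*$ and take the rule $(x,m)$ and the integer $j$ behind (13). For this test,

$$\sum_{t\le T}\mathbb E[\gamma^t\min\{1,w_t\}]\ge c\,\varepsilon^{1-1/q}-\varepsilon.$$

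For any $\kappa\in(0,1/2)$, some $i$ has $x^i\ge(1-\kappa)x$ and $m^i\ge(1-\kappa)m$. With rule $i$, each summand retains at least the fraction $(1-\kappa)^{2T}$ of its value. By (10), for small $\varepsilon$,

$$U(\pi_\varepsilon,\theta)\ge c'\,T^{-2}(1-\kappa)^{2T}\varepsilon^{1-1/q}-\varepsilon,$$

where $c'>0$ does not depend on $\varepsilon$. Since $(1-\kappa)^{2T}=\varepsilon^{O(\kappa)}$, the claim follows by letting $\kappa\downarrow0$ and $q\downarrow q^*$.

**Part (c).** For stationary $\pi$, the quantities $d$, $\kappa$ and $\bar x$ in the proof of (7) can be taken to depend only on the state. Define a matrix on $R$ by

$$N(s,s')=\gamma(1-\kappa(s))\sum_{a,\,o:\,s_o=s'}\bar x_a(s)\,p_\theta(o\mid s,a).$$

Its row sums are at most $\gamma$. Iterating (9) gives
$$U(\pi,\theta)\le K\overline G\sum_s(I-N)^{-1}(s_0,s)\,d(s).$$

Choose $L\ge1$ with $\theta(s)\le Ly^\circ(s)$ on $R$. Inequality (3) at $y^\circ$ gives $N(s,s')d(s')\le Ld(s)$. Therefore the $N$-weight of any simple path from $s_0$ to $s$, multiplied by $d(s)$, is at most $L^{|\mathcal S|}\delta(\pi)$.

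Every path is a simple path with a closed walk inserted at each vertex, and the closed walks at a vertex have total weight at most $H$. So $(I-N)^{-1}(s_0,s)$ is at most $H^{|\mathcal S|}$ times the total weight of the simple paths. There are finitely many of these, which proves (c). ∎

## F Proof of Theorem 4.3

Constants depend only on the game and $\theta$, and $H$ is large.

**Step 1: uniform bounds.** By irreducibility, no choice of actions keeps the play forever inside a proper subset of the states. Hence, under any strategies, each state is visited within $|\mathcal S|$ rounds with probability bounded below. Hitting times $\tau$ thus have uniformly geometric tails. In particular, $\mathbb E\tau=O(1)$ and $\mathbb E\lambda^\tau=1+O(|\lambda-1|)$ for $\lambda$ near $1$. Also $R=\mathcal S$.

Under a stationary pair, stopping on arrival at $s'$ shows that the discounted payoffs from $s$ and $s'$ differ by at most $2\mathbb E\tau$. Let $g(s)$ be the best-response gain from $s$. It follows that there are constants $0<\Delta\le D$ with

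$$\|A_s\|_{\max}\le D,\qquad\max g-\min g\le D,\qquad\min g\ge\Delta H.$$

By the last bound, some pair $(\bar s,\bar a)$ satisfies $(A_{\bar s}\theta(\bar s))_{\bar a}\ge\Delta$.

The value $V$ is semialgebraic in $\gamma$ [2]. A semialgebraic function of $H$ is eventually zero or lies in absolute value between $H^{-k}$ and $H^k$, for some $k$. So there is $k$ such that $K\le H^k$ in Lemma 1, and one of the following holds for all large $H$.

- There is a gift, and $(x^\top A_s)_b\ge H^{-k}$ for some $s$, some $x\in X(s)$ and some $b$ with $\theta_b(s)>0$.
- There is no gift, and each $Y(s)$ contains a point $\tilde y(s)$ with $\tilde y_b(s)\ge H^{-k}$ whenever $\theta_b(s)>0$.

**Step 2: a small bankroll suffices.** We claim that for $w\in(0,1]$,

$$\underline G(w)\ge G(\infty)-O(\log(H/w)).\tag{14}$$

Start with bankroll $w$ and play $x^\circ$, except that at $\bar s$ play $\bar a$ with probability $\min\{1,cw_t\}$. At those visits, update the bankroll as in Lemma 3 with $\xi=A_{\bar s}(\bar a,b_t)$. Stop when it reaches $W=2D+(4D^2/\Delta)\log H$. Condition (5) holds. By Lemma 3 and optional stopping, under $\theta$ this takes $O(\log(H/w))$ visits to $\bar s$ in expectation. By Step 1, the expected number of rounds has the same order.

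Next play a pure stationary best response, with $w_{t+1}=w_t+A_{s_t}(a_t,b_t)$. If the bankroll falls below $D$, switch to $x^\circ$ forever. The bankroll stays nonnegative, so by Lemma 2 the total risk is at most $w$.

While the best response is played against $\theta$, the increments of $w_t+g(s_t)$ are bounded by $2D$. Their conditional mean is $(1-\gamma)\,\mathbb E[g(s_{t+1})\mid\omega_t]\ge\Delta$. Put $\mu=\Delta/(4D^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the process $e^{-\mu(w_t+g(s_t))}$ is a supermartingale. The switch therefore has probability at most $e^{-\mu(W-2D)}=1/H$, and it costs at most $2$ in expectation. The first stage costs $O(1)$ per round, including the delay it causes. This proves (14).

In the gift case, play minimax, using the action $x$ from Step 1 at $s$, until the opponent plays $b$ there. Under $\theta$ this takes $O(1)$ expected rounds. By Lemma 2 it supplies a bankroll $H^{-k}$ at zero risk. Then (14) gives $G(0)\ge G(\infty)-O(\log H)$, which proves the theorem in this case. From now on there is no gift.

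**Step 3: the exponent is $O(1/H)$.** Let $(q,y,h)$ satisfy (4). Iterate it $N$ times with $x=x^\circ$ and apply Jensen's inequality:

$$h(s_0)\ge\gamma^N\,(\min h)\,\exp\Big((q-1)\sum_{t<N}\mathbb E_{x^\circ,\theta}\,\mathrm{KL}\big(\theta(s_t)\|y(s_t)\big)\Big).$$

We have $(A_{\bar s}(\theta(\bar s)-y(\bar s)))_{\bar a}\ge\Delta$. By Pinsker's inequality, the divergence at $\bar s$ is at least $\Delta^2/(2D^2)$. That state is visited with frequency bounded below. Letting $N\to\infty$ gives $q-1=O(\log(1/\gamma))$. Thus $q^*-1$ and $\alpha_\theta$ are $O(1/H)$.

**Step 4: sharp bounds on the power.** First let $(q,y,h)$ satisfy (4), and let $\theta_{\min}$ be the least positive entry of $\theta$. Under $x^\circ$ and $\theta$,
$$h(s)\ge\lambda\,\mathbb E[h(s_1)\mid s_0=s],\qquad\lambda=\gamma\,\theta_{\min}^{\,q-1}=1-O(1/H).$$
Stopping at the hitting time of any other state gives $\max h/\min h=1+O(1/H)$. Apply Lemma 5(i) and let $q$ tend to $q^*$:

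$$\mathrm{Pow}(\varepsilon)\le(1+O(1/H))\,\varepsilon^{\alpha_\theta}\qquad(\varepsilon>0).\tag{15}$$

Next let $q\in(q^*,q^*+1/H)$, and take $h$ and $(x,m)$ from Lemma 5(ii). Evaluating $F_s$ at $\tilde y(s)$ shows that, under $x$ and $\theta$,
$$h(s)\le\lambda\,\mathbb E[h(s_1)\mid s_0=s],\qquad\lambda=H^{k(q-1)}=1+O(\log H/H).$$
The same stopping argument, justified by the geometric tails, gives $h>0$ and $\max h/\min h=1+O(\log H/H)\le2$.

By (12), the nonzero multipliers for a given state and opponent action $b$ are within a factor $2$ of each other. Applying (11) to $\tilde y(s)$ then gives $M\le2H^k/\gamma$. Apply Lemma 5(ii) and let $q\downarrow q^*$:

$$\mathrm{Pow}(\varepsilon)\ge(1-O(\log H/H))\,\varepsilon^{\alpha_\theta}\qquad(0<\varepsilon\le1).\tag{16}$$

**Step 5: conclusion.** Apply Lemma 4 with $T=\lceil H\log(H/\varepsilon)\rceil$ and $\eta=1/(KTH)$. Then $KT\eta=1/H$ and $\gamma^T\le\varepsilon^{\alpha_\theta}/H$. For $\varepsilon\ge e^{-H^2}$ we also have $\eta\ge H^{-O(1)}$, so $\eta^{-\alpha_\theta}=1+O(\log H/H)$. By Step 1 and (14), both $\overline G$ and $\underline G(\eta)$ equal $(1+O(\log H/H))\,G(\infty)$.

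The upper bound now follows from (7) and (15). The lower bound follows from (8) and (16), using $\mathrm{Pow}(\varepsilon/\eta)\ge\mathrm{Pow}(\varepsilon)$ and $\varepsilon=O(G(\infty)\,\varepsilon^{\alpha_\theta}/H)$. ∎
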